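\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools,enumitem}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Se}{\mathcal{S}_e}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ul}{\underline{\lambda}}
\newcommand{\ol}{\overline{\lambda}}
\newcommand{\oa}{\overline{\alpha}}
\newcommand{\ob}{\overline{\beta}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{Lower complexity bounds for inexact inertial projective splitting
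with strong convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alves, Navarro Caballero and Marcavillaca proved that their strongly convergent
inexact inertial projective splitting algorithm, applied to
$0\in G^*T_1(Gz)+T_2(z)$ with $\norm{G}\ge1$, finds a residual of size
$O(\norm{G}^2d_0/\sqrt N)$ in $N$ iterations. Here $d_0$ is the initial distance
to the extended-solution set. We show that this bound is sharp in both $N$ and
$\norm{G}$. For each positive error tolerance, each value of $\norm{G}\ge1$ and
each $N\ge\norm{G}^2$, one problem in $\R^3$ and one admissible subproblem solver
attain it simultaneously for all stepsizes and inertial parameters that satisfy
their assumptions with given constants. On the same problem, every weighted
average of the residuals has norm $\Omega(\norm{G}d_0/\sqrt N)$. Thus the ergodic
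$O(1/N)$ rate of weakly convergent projective splitting is lost. We obtain the
same lower bounds with exact resolvents, provided that the second inertial
parameter is $O(1/\sqrt k)$ and that $\norm{G}$ exceeds a threshold depending on
the parameter bounds. In that case the pointwise bound excludes the initial
residual.
\end{abstract}

\section{Introduction}

Projective splitting (PS) is due to Eckstein and Svaiter \cite{ES08,ES09}. Four
lines of later work are relevant here:
(i) versions that converge strongly \cite{ACS15,CE18,MR26}, based on the
projection step of Haugazeau \cite{Hau68} (see also \cite{BC01,SS00});
(ii) ergodic $O(1/N)$ rates for the weakly convergent versions
\cite{JE19,Mac18};
(iii) relative-error criteria and forward steps for the subproblems
\cite{ES09,JE22}; and
(iv) inertial versions \cite{AGM24}.

Alves, Navarro Caballero and Marcavillaca \cite{ACM25}, building on their earlier
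paper \cite{ACM24}, combined Haugazeau's step with relative errors and two kinds
of inertia. The first kind extrapolates along the last step, with a bounded
parameter $\alpha_k$. The second extrapolates away from the initial point, with a
square-summable parameter $\beta_k$. For the two-operator problem
\begin{equation}\label{eq:prob}
0\in G^*T_1(Gz)+T_2(z),
\end{equation}
with $\norm{G}\ge1$, they proved that one of the first $N$ residuals has size
$O(\norm{G}^2d_0/\sqrt N)$. Their bound does not improve with inertia, and they
give no ergodic bound. It is natural to ask whether well-chosen parameters, or
averaging, give a better rate. Parameter schedules alone do accelerate gradient
descent \cite{AP23}, and other resolvent methods have residuals of order $1/N$
\cite{Kim21}. Moreover, \cite{ACM25} allows $\alpha_k>1$, so that successive steps
can grow geometrically.

In this paper we show that, within the assumptions of \cite{ACM25} and for any
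positive error tolerance, neither tuning nor averaging improves the exponent $1/2$.
We fix bounds on the stepsizes, on $\alpha_k$ and on $\sum_k\beta_k^2$. For each
value of $\norm{G}\ge1$ and each $N\ge\norm{G}^2$, Theorem \ref{th:inexact} gives a
problem and an admissible subproblem solver for which all residuals up to iteration
$N$ are $\Omega(\norm{G}^2d_0/\sqrt N)$. All their weighted averages are
$\Omega(\norm{G}d_0/\sqrt N)$. The problem and the solver are fixed before the
parameters, so the parameters and the weights may be chosen with full knowledge of
both. Theorem \ref{th:exact} proves the same bounds with exact resolvents, with the
initial residual left out of the pointwise bound. It requires $\norm{G}$ to be
large enough and $\beta_k\le b/\sqrt{k+1}$ for a fixed $b$. The latter condition
holds for every nonincreasing square-summable sequence.

The closest earlier lower bound that we know is due to Pang
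\cite[Section 7]{Pan15}. He showed that Haugazeau's method for convex feasibility
can converge sublinearly while alternating between two half-spaces, and the
zigzag in our examples is of the same kind. Lower bounds of order $1/\sqrt N$ are
known for the proximal point method with a constant stepsize \cite{GY20} and for
the last iterate of stationary linear methods \cite{GPDO20}. They come from skew
linear operators, which we also use. A negative result on ergodic KKT residuals of
ADMM appears in \cite{CSYZZ26}. These results concern other algorithms. The main
difficulty here is that the parameters form an arbitrary control sequence, which
can amplify the zigzag until the steps become long. We exclude this by a small
error in Section \ref{sec:inexact} and by a small rotation in Section
\ref{sec:exact}.

Section \ref{sec:basic} recalls the algorithm and its upper bound. Section
\ref{sec:inexact} introduces the examples and treats inexact subproblems. Section
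\ref{sec:exact} treats exact resolvents, and Section \ref{sec:conc} lists the cases
that remain open. Appendix \ref{app} proves an auxiliary lemma.

\section{General notation and some basic results}\label{sec:basic}

\subsection{General notation}

In \eqref{eq:prob}, $G\colon\HH_0\to\HH_1$ is a bounded linear operator between
real Hilbert spaces, and $T_1$ and $T_2$ are maximal monotone on $\HH_1$ and
$\HH_0$, respectively. We put $G_1=G$ and $G_2=I$. The inclusion
$y\in T^{[\varepsilon]}(x)$ means that $\inner{x-x'}{y-y'}\ge-\varepsilon$ whenever
$y'\in T(x')$. For $\gamma>0$, the space $\HH_0\times\HH_1$ has the norm given by
$\norm{(z,w)}_\gamma^2=\gamma\norm z^2+\norm w^2$. The extended-solution set is
\[
\Se=\{(z,w)\mid w\in T_1(Gz),\ -G^*w\in T_2(z)\}.
\]
We assume that it is nonempty, and $d_0$ denotes its distance from the initial
point $p^0$.

We identify $\R^2$ with $\C$, with inner product
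$\inner uv=\operatorname{Re}(u\overline v)$. Thus multiplication by $\ii$ is skew.
We set $\sgn u=u/|u|$ for $u\neq0$, and $\sgn0=1$.

\subsection{Basic results}

The following is Algorithm 1 of \cite{ACM25} for two operators.

\medskip\noindent\textbf{Algorithm 1.}
Fix $\sigma\in[0,1)$, $\gamma>0$ and $p^{-1}=p^0\in\HH_0\times\HH_1$. For
$k=0,1,\dots$, do the following.
\begin{enumerate}
\item Choose $\alpha_k,\beta_k\ge0$ and set
\[
\widehat p^{\,k}=p^k+\alpha_k(p^k-p^{k-1}),\qquad
(\widetilde z^k,\widetilde w^k)=\widetilde p^{\,k}
=\widehat p^{\,k}+\beta_k(\widehat p^{\,k}-p^0).
\]
Put $\widetilde w_1^k=\widetilde w^k$ and $\widetilde w_2^k=-G^*\widetilde w^k$.
\item For $j=1,2$, choose $\lambda_j^k>0$ and find $\varepsilon_j^k\ge0$ and
$y_j^k\in T_j^{[\varepsilon_j^k]}(x_j^k)$ with
\begin{equation}\label{eq:err}
\norm{x_j^k-G_j\widetilde z^k+\lambda_j^k(y_j^k-\widetilde w_j^k)}^2
+2\lambda_j^k\varepsilon_j^k
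\le\sigma^2\big(\norm{x_j^k-G_j\widetilde z^k}^2
+\norm{\lambda_j^k(y_j^k-\widetilde w_j^k)}^2\big).
\end{equation}
\item Define the affine function
\begin{equation}\label{eq:phi}
\varphi_k(z,w)=\inner z{G^*y_1^k+y_2^k}+\inner w{x_1^k-Gx_2^k}
-\sum_{j=1}^2\big(\inner{x_j^k}{y_j^k}+\varepsilon_j^k\big).
\end{equation}
Stop if $\nabla\varphi_k=0$. Otherwise set $p^{k+1}=P_{H_k\cap W_k}(p^0)$, where
\[
H_k=\{p\mid\varphi_k(p)\le0\},\qquad
W_k=\{p\mid\inner{p^0-p^k}{p-p^k}_\gamma\le0\}.
\]
\end{enumerate}

A \emph{solver} is a rule that carries out step 2 for given
$\widetilde p^{\,k}$, $\lambda_1^k$ and $\lambda_2^k$. The \emph{exact solver} makes
the left-hand side of \eqref{eq:err} vanish, by taking
$x_j^k=(I+\lambda_j^kT_j)^{-1}(G_j\widetilde z^k+\lambda_j^k\widetilde w_j^k)$. It
is admissible for every $\sigma$.

The \emph{residual} at iteration $k$ is $\nabla\varphi_k$, and
\[
\norm{\nabla\varphi_k}_\gamma^2
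=\gamma^{-1}\norm{G^*y_1^k+y_2^k}^2+\norm{x_1^k-Gx_2^k}^2 .
\]
The notion of approximate solution in \cite{ACM25} requires both norms on the
right to be small. The residual is linear in $(x_1^k,y_1^k,x_2^k,y_2^k)$. Hence the
smallest residual obtainable by averaging iterations $0,\dots,N$, with any
weights, has norm
\[
E_N\coloneqq\min\big\{\norm v_\gamma\mid
v\in\conv\{\nabla\varphi_0,\dots,\nabla\varphi_N\}\big\}.
\]

\begin{assumption}\label{as:par}
Constants $\oa\ge0$ and $\ol\ge\ul>0$ are given, and
$\alpha_k\in[0,\oa]$ and $\lambda_1^k,\lambda_2^k\in[\ul,\ol]$ for all $k$.
\end{assumption}

We quote the upper bound for comparison only.

\begin{proposition}[{\cite[Theorem 3.14 and its proof]{ACM25}}]\label{pr:upper}
Suppose that Assumption \ref{as:par} holds, that $\sum_k\beta_k^2\le S$ and that
$\norm G\ge1$. Then
\[
\sum_k\norm{\nabla\varphi_k}_\gamma^2\le C^2\norm G^4d_0^2,
\]
where $C$ depends only on $\sigma,\gamma,\oa,\ul,\ol$ and $S$. In particular, among
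any $N$ iterations there is one with
$\norm{\nabla\varphi_k}_\gamma\le C\norm G^2d_0/\sqrt N$.
\end{proposition}

Throughout, $\ell_k=\norm{p^k-p^0}_\gamma$. We call step $k$ \emph{serious} if
$\varphi_k(p^k)>0$, and \emph{null} otherwise. The next lemma collects standard
facts about Haugazeau's step. It is proved in Appendix \ref{app}.

\begin{lemma}\label{lm:haug}
Suppose that Algorithm 1 generates $p^{k+1}$.
\begin{enumerate}[label=\emph{(\alph*)}]
\item $\ell_k\le\ell_{k+1}$ and $H_0\cap\dots\cap H_k\subseteq H_k\cap W_k$.
\item $p^{k+1}-p^0$ is a nonnegative combination of $p^k-p^0$ and
$-\nabla\varphi_k$.
\item At a null step, $p^{k+1}=p^k$. At a serious step, $\varphi_k(p^{k+1})=0$ and
at least one of the following holds:
\begin{gather}
\inner{p^{k+1}-p^k}{p^k-p^0}_\gamma=0,\label{eq:tangent}\\
p^{k+1}=P_{H_k}(p^0)=p^0-t\nabla\varphi_k\quad\text{for some }t\ge0.
\label{eq:free}
\end{gather}
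\end{enumerate}
\end{lemma}

\begin{remark}\label{rm:scale}
Divide $w$, $T_j$, $y_j^k$ and $\varepsilon_j^k$ by $\sqrt\gamma$, and multiply the
stepsizes by $\sqrt\gamma$. This turns a run with weight $\gamma$ into a run with
weight $1$. It preserves $G$, the points $x_j^k$, the residual norms and $E_N$, and
it divides $d_0$ by $\sqrt\gamma$. Our constants may depend on $\gamma$, so
\emph{all constructions and proofs below take $\gamma=1$}.

Likewise, replacing $T_j$ by $tT_j(\cdot/t)$ and $p^0$ by $tp^0$, with $t>0$, and
rescaling the solver accordingly, multiplies the iterates, the residuals and $d_0$
by $t$. Hence $d_0$ may be given any positive value in our theorems.
\end{remark}

\section{A lower bound for the inexact inertial projective splitting algorithm}
\label{sec:inexact}

In this section we introduce a family of problems on which Algorithm 1 reduces to
a recursion in $\R\times\C$. In Subsection \ref{sub:growth} we bound the speed at
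which this recursion leaves $p^0$ for a particular solver. The main result is
Theorem \ref{th:inexact} in Subsection \ref{sub:lower}.

\medskip\noindent\textbf{The family of problems.}
Let $K\ge1$, $D\ge3$ and $\omega\in[0,1]$. Take $\HH_0=\R\times\C$, $\HH_1=\C$,
$f(r)=\max\{D-r,0\}$ and
\begin{equation}\label{eq:family}
G(r,\xi)=K\xi,\qquad T_1(x)=\frac{\ii\omega}{K^2}\,x,\qquad
T_2(r,\xi)=\partial f(r)\times\{-\ii\omega\xi\}.
\end{equation}
Both operators are maximal monotone, and $\norm G=K$. The two skew terms cancel in
\eqref{eq:prob}, so the solution set is $[D,\infty)\times\C$.

\medskip\noindent\textbf{Additional notation.}
For $r\in\R$ and $u\in\C$, define
\[
[r,u]\coloneqq\Big(\big(r,\ii\omega u/K^2\big),\,u/K\Big)\in\HH_0\times\HH_1,
\qquad
\delta\coloneqq\frac1{K^2}\Big(1+\frac{\omega^2}{K^2}\Big).
\]
These points form a subspace $V$, on which $\norm{[r,u]}^2=r^2+\delta|u|^2$. We have
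$K^{-2}\le\delta\le2K^{-2}$. We always start from $p^0=[0,u_0]$ with $|u_0|\le1$.
Since $[D,0]\in\Se$, this gives $D\le d_0\le2D$.

When the iterates lie in $V$, we write $p^k=[r_k,u_k]$, and similarly
$\widehat p^{\,k}=[\widehat r_k,\widehat u_k]$ and
$\widetilde p^{\,k}=[\widetilde r_k,\widetilde u_k]$. We put
\[
c_k=\widetilde r_k+\lambda_2^k,\qquad \Delta_k=r_{k+1}-r_k,\qquad
s_k=u_{k+1}-u_k .
\]
Since $r_0=0$, step 1 of the algorithm gives
\begin{equation}\label{eq:kappa}
c_k-r_k=\lambda_2^k+(1+\beta_k)\alpha_k\Delta_{k-1}+\beta_kr_k .
\end{equation}
If $c_k<D$, the exact solver returns $\varepsilon_1^k=\varepsilon_2^k=0$ and
$x_2^k=(c_k,\chi_k)$ for some $\chi_k\in\C$. We only use solvers that share this
property.

\begin{lemma}\label{lm:red}
Let $p^0,\dots,p^k\in V$ and suppose that $c_0,\dots,c_k<D$. Put
$g_k=K\delta(x_1^k-K\chi_k)$.
\begin{enumerate}[label=\emph{(\alph*)}]
\item The algorithm does not stop at iteration $k$, we have $p^{k+1}\in V$, and
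\begin{equation}\label{eq:cut}
\varphi_k([r,u])=c_k-r+\inner{g_k}u,\qquad
\nabla\varphi_k=[-1,g_k/\delta],\qquad
\norm{\nabla\varphi_k}^2=1+\frac{|g_k|^2}\delta .
\end{equation}
In particular, $E_k\ge1$.
\item If $\ell_k>0$, then $r_k>0$ and
\[
W_k\cap V=\{[r,u]\mid r-r_k+\inner{\eta_k}{u-u_k}\ge0\},\qquad
\eta_k\coloneqq\frac{\delta(u_k-u_0)}{r_k}.
\]
Also, $r_{k+1}>0$ if $\ell_{k+1}>0$.
\item If $\ell_k>0$ and \eqref{eq:tangent} holds, then
\begin{equation}\label{eq:pyth}
\Delta_k=-\inner{\eta_k}{s_k},\qquad
\ell_{k+1}^2=\ell_k^2+\Delta_k^2+\delta|s_k|^2 .
\end{equation}
\item For the exact solver, $g_k=\nu_k\widetilde u_k$, where
\begin{equation}\label{eq:nu}
\nu_k=\delta\left(\frac{\lambda_1^k+\ii\omega}{1+\ii\lambda_1^k\omega/K^2}
+\frac{K^2\lambda_2^k-\ii\omega}{1-\ii\lambda_2^k\omega}\right).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $y_1^k=\ii\omega x_1^k/K^2$ and $y_2^k=(-1,-\ii\omega\chi_k)$. Hence
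$\inner{x_1^k}{y_1^k}=0$, $\inner{x_2^k}{y_2^k}=-c_k$ and
\[
G^*y_1^k+y_2^k=\Big(-1,\frac{\ii\omega}K(x_1^k-K\chi_k)\Big),\qquad
x_1^k-Gx_2^k=x_1^k-K\chi_k .
\]
By \eqref{eq:phi}, $\nabla\varphi_k=[-1,K(x_1^k-K\chi_k)]$ and $\varphi_k(0)=c_k$,
which gives \eqref{eq:cut}. Lemma \ref{lm:haug}(b) gives $p^{k+1}\in V$. Every
average of $\nabla\varphi_0,\dots,\nabla\varphi_k$ has first coordinate $-1$, so
$E_k\ge1$.

(b) and (c) By Lemma \ref{lm:haug}(b), each $p^j-p^0$ with $j\le k+1$ is a
nonnegative combination of vectors with first coordinate $1$. Thus $r_j>0$ unless
$p^j=p^0$. The other claims restate the definition of $W_k$ and \eqref{eq:tangent}
in coordinates.

(d) We have $G\widetilde z^k=\ii\omega\widetilde u_k/K$,
$\widetilde w_1^k=\widetilde u_k/K$ and $\widetilde w_2^k=(0,-\widetilde u_k)$.
Therefore
\[
x_1^k=\frac{\lambda_1^k+\ii\omega}{1+\ii\lambda_1^k\omega/K^2}\,
\frac{\widetilde u_k}K,\qquad
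\chi_k=\frac{\ii\omega/K^2-\lambda_2^k}{1-\ii\lambda_2^k\omega}\,\widetilde u_k .
\qedhere
\]
\end{proof}

\noindent Two comments explain how the lemma will be used.
\begin{enumerate}[label=(\roman*)]
\item No residual, and no average of residuals, can be small before $c_k$ reaches
$D$. So it is enough to bound the growth of $c_k$ by a quantity independent of $D$,
and to choose $D$ afterwards.
\item If $g_k$ stays away from zero and $u_k$ stays bounded, then \eqref{eq:pyth}
suggests that $\ell_k$ grows like $\sqrt{\delta k}$. If $g_k=0$ for all $k$, the
iterates move straight along the $r$-axis, and $\alpha_k\equiv2$ makes $r_k$ grow
exponentially. We must keep every parameter sequence in the first regime.
\end{enumerate}

\subsection{Growth analysis of Algorithm 1}\label{sub:growth}

For the rest of this section, $\sigma>0$, $\omega=0$ and $p^0=0$. Thus
$\delta=K^{-2}\le1$.

\medskip\noindent\textbf{The solver.}
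Compute the exact answers. If the first coordinate of $\widetilde z^k$ is less than
$D-\lambda_2^k$, subtract $\sigma\lambda_2^k\sgn\widetilde w^k$ from the second
component of $x_2^k$, and leave everything else unchanged.

\medskip
Since $T_2(r,\xi)$ does not depend on $\xi$, we still have $y_2^k\in T_2(x_2^k)$.
After a perturbation, the left-hand side of \eqref{eq:err} for $j=2$ equals
$(\sigma\lambda_2^k)^2$. The right-hand side is at least as large, because
$y_2^k-\widetilde w_2^k$ has first coordinate $-1$. So the solver is admissible.

As long as Lemma \ref{lm:red} applies, we have
\[
g_k=(\delta\lambda_1^k+\lambda_2^k)\widetilde u_k
+\sigma\lambda_2^k\sgn\widetilde u_k,\qquad
\widetilde u_k=(1+\beta_k)\widehat u_k .
\]
By Lemma \ref{lm:haug}(b), all $u_k$ and $g_k$ are real. With $a=\sigma\ul$, we get
\begin{equation}\label{eq:g}
g_k\widehat u_k\ge0,\qquad |g_k|\ge a(1+|\widehat u_k|).
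\end{equation}

\begin{proposition}\label{pr:growth}
Suppose that Assumption \ref{as:par} holds and that $\beta_k\le\ob$ for all $k$.
There is a constant $C_1\ge1$, depending only on $\sigma,\oa,\ob,\ul$ and $\ol$, with
the following property. If $c_0,\dots,c_{m-1}<D$, then
\[
|c_m|\le C_1\sqrt{1+\delta m}\,
\exp\Big(C_1\delta\sum_{k<m}\beta_k^2\Big).
\]
\end{proposition}

\begin{proof}
We write $C$ for constants that depend only on the listed quantities. Put
$h_k=1+\ell_k$. Unless stated otherwise, $k<m$.

\smallskip\noindent\textbf{Step 1: crude bounds.}
Let $C_0=\max\{(1+\ob)(1+2\oa),\ol\}$. Since $(\ell_k)$ is nondecreasing,
\begin{equation}\label{eq:ck}
|c_k|\le C_0h_k\qquad(k\le m).
\end{equation}
So $[C_0h_k,0]$ lies in $H_0\cap\dots\cap H_k$, and hence in $H_k\cap W_k$. This
gives $\ell_{k+1}\le C_0h_k$ and $C_0h_kr_k\ge\ell_k^2$. In particular,
$h_{k+1}\le Ch_k$. If $\ell_k\ge1$, then $r_k\ge h_k/(4C_0)$, and so
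\begin{equation}\label{eq:eta}
|\eta_k|\le4C_0\,\delta|u_k|/h_k\le4C_0\sqrt\delta .
\end{equation}

At a serious step, $g_ku_{k+1}=r_{k+1}-c_k$. With $B=2C_0/a$, it follows from
\eqref{eq:g} that
\begin{equation}\label{eq:crude}
(1+|\widehat u_k|)\,|u_{k+1}|\le Bh_k\qquad\text{at every serious step.}
\end{equation}
Null steps do not move the iterate, so $|u_{k+1}|\le Bh_k$ for all $k<m$.

\smallskip\noindent\textbf{Step 2: one serious step.}
We claim that a serious step with $\ell_k\ge1$ satisfies
\begin{gather}
\ell_{k+1}^2-\ell_k^2\le C\delta(u_k^2+u_{k+1}^2),\qquad
|\Delta_k|\le C(u_k^2+u_{k+1}^2)/h_k,\label{eq:one}\\
|g_k|\,|u_{k+1}|\le|c_k-r_k|+|\eta_k|\,|s_k|.\label{eq:two}
\end{gather}
If \eqref{eq:tangent} holds, these follow from \eqref{eq:pyth}, \eqref{eq:eta} and
$g_ku_{k+1}=r_{k+1}-c_k$.

If \eqref{eq:free} holds, then $r_{k+1}=t$ and $u_{k+1}=-tg_k/\delta$. Hence
$\ell_{k+1}^2\le(1+a^{-2})\delta u_{k+1}^2$. Since
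$|\Delta_k|\le\ell_{k+1}\le2\ell_{k+1}^2/h_k$, this proves \eqref{eq:one}. Also,
$|g_k||u_{k+1}|=c_k-r_{k+1}$ in this case, and $p^{k+1}\in W_k$ gives
$r_{k+1}\ge r_k-|\eta_k||s_k|$. This proves \eqref{eq:two}.

If $\ell_k<1$, then $|\Delta_k|\le2C_0$. So for every $k<m$,
\begin{equation}\label{eq:Delta}
|\Delta_k|\le C\big(1+(u_k^2+u_{k+1}^2)/h_k\big).
\end{equation}

\smallskip\noindent\textbf{Step 3: the effect of $\alpha_k$.}
Call an index $k\le m$ \emph{large} if $u_k^2>Bh_k$. The index $0$ is not large.
Suppose that $k<m$ is large and that $k-1$ is not. Then $|u_{k-1}|<|u_k|$, so
$\widehat u_k$ has the sign of $u_k$ and $|\widehat u_k|\ge|u_k|$. By \eqref{eq:g},
\[
g_ku_k\ge au_k^2>2C_0h_k\ge r_k-c_k .
\]
Thus step $k$ is serious, and \eqref{eq:crude} gives $|u_k||u_{k+1}|\le Bh_k$. In
particular, $k+1$ is not large. By induction, no two consecutive indices are large,
and these conclusions hold for every large $k<m$.

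We deduce that
\begin{equation}\label{eq:key0}
\alpha_ku_{k-1}^2+u_k^2\le Ch_k(1+|\widehat u_k|)\qquad(1\le k<m).
\end{equation}
This is clear if neither $k-1$ nor $k$ is large. If $k$ is large, then
$u_{k-1}^2\le u_k^2\le Bh_k|\widehat u_k|$. If $k-1$ is large, then $u_k^2\le Bh_k$
and
\[
\alpha_ku_{k-1}^2=|u_{k-1}|\,|(1+\alpha_k)u_k-\widehat u_k|
\le(1+\oa)Bh_k+Bh_k|\widehat u_k| .
\]
This proves \eqref{eq:key0}. Combining it with \eqref{eq:Delta},
$h_k\le Ch_{k-1}$ and \eqref{eq:g}, we obtain
\begin{equation}\label{eq:key}
\alpha_k|\Delta_{k-1}|+u_k^2/h_k\le C|g_k|\qquad(1\le k<m).
\end{equation}

\smallskip\noindent\textbf{Step 4: the size of $u_{k+1}$.}
Consider a serious step with $\ell_k\ge1$. Recall that $|g_k|\ge a$. From
\eqref{eq:kappa}, \eqref{eq:eta} and \eqref{eq:key} we get
\[
|c_k-r_k|\le\beta_k\ell_k+C|g_k|,\qquad
|\eta_k||u_k|\le C|g_k|,\qquad
|\eta_k|\le C|g_k|/\sqrt{h_k}.
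\]
Inserting these in \eqref{eq:two} gives
\[
|u_{k+1}|\le\beta_k\ell_k/a+C+C|u_{k+1}|/\sqrt{h_k}.
\]
If $h_k$ exceeds a suitable constant, the last term can be absorbed on the left.
For all smaller $h_k$, including the case $\ell_k<1$, we use $|u_{k+1}|\le Bh_k$.
Therefore
\begin{equation}\label{eq:u}
|u_{k+1}|\le C(1+\beta_k\ell_k)\qquad\text{at every serious step.}
\end{equation}

\smallskip\noindent\textbf{Step 5: summation.}
A step with $\ell_k<1$ ends with $\ell_{k+1}\le2C_0$. For the other serious steps we
sum the first inequality in \eqref{eq:one}. At a serious step, $u_k$ is either zero
or the value produced by the preceding serious step. So \eqref{eq:u} yields
\[
\ell_j^2\le C(1+\delta j)+C\delta\sum_{k<j}\beta_k^2\ell_k^2\qquad(j\le m).
\]
The discrete Gr\"onwall inequality gives
$\ell_m^2\le C(1+\delta m)\exp(C\delta\sum_{k<m}\beta_k^2)$. The result now follows
from \eqref{eq:ck}.
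\end{proof}

\subsection{Iteration-complexity lower bound for Algorithm 1}\label{sub:lower}

\begin{theorem}[Lower bound with inexact subproblems]\label{th:inexact}
Fix $\sigma\in(0,1)$, $\gamma>0$, $\ob\ge0$ and the constants of Assumption
\ref{as:par}. There is $C>0$, depending only on these, with the following property.
Let $K\ge1$ and $S\ge0$, and let $N\ge K^2$ be an integer. Then there exist
\begin{itemize}
\item a problem \eqref{eq:prob} with $\HH_0=\R^3$, $\HH_1=\R^2$ and $\norm G=K$, in
which $T_1$ and $T_2$ are subdifferentials of finite polyhedral convex functions,
\item an initial point with $d_0>0$, and
\item a solver satisfying \eqref{eq:err},
\end{itemize}
such that the following holds for \emph{every} choice of parameters satisfying
Assumption \ref{as:par}, $\beta_k\le\ob$ and $\sum_{k\le N}\beta_k^2\le S$.
Algorithm 1 does not stop at iterations $0,\dots,N$, and
\[
\min_{0\le k\le N}\norm{\nabla\varphi_k}_\gamma
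\ge\frac{\mathrm e^{-CS/K^2}}C\,\frac{K^2d_0}{\sqrt N},
\qquad
E_N\ge\frac{\mathrm e^{-CS/K^2}}C\,\frac{Kd_0}{\sqrt N}.
\]
Moreover, every point of $\conv\{x_2^0,\dots,x_2^N\}$ is at distance at least $d_0/C$
from the solution set of \eqref{eq:prob}.
\end{theorem}

\begin{proof}
Use \eqref{eq:family} with $\omega=0$, $p^0=0$, the solver of Subsection
\ref{sub:growth}, and
\[
D=3C_1\frac{\sqrt N}K\,\mathrm e^{C_1S/K^2}.
\]
We have $1+\delta N\le2N/K^2$. So Proposition \ref{pr:growth} and induction give
$c_k\le D/2$ for all $k\le N$. By Lemma \ref{lm:red}(a) and \eqref{eq:g}, we have
$E_N\ge1$ and $\norm{\nabla\varphi_k}\ge K|g_k|\ge aK$ for $k\le N$. Multiplying
these lower bounds by $d_0/(2D)\le1$ gives the two inequalities. Finally, every
average of the points $x_2^k$ has first coordinate at most $D/2$. It is therefore at
distance at least $D/2\ge d_0/4$ from $[D,\infty)\times\C$.
\end{proof}

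\noindent We add some remarks on Theorem \ref{th:inexact}.
\begin{enumerate}[label=(\roman*)]
\item Fix $S$ and take $\ob=\sqrt S$. The theorem then covers all parameters allowed
in Proposition \ref{pr:upper}, and the two bounds match. So for $\sigma>0$,
$\norm G\ge1$ and large $d_0/\rho$, the worst-case number of iterations needed to
reach a residual of norm $\rho$ is $\Theta(\norm G^4d_0^2/\rho^2)$. This remains true
if the parameters are optimized, within their fixed bounds, for each problem and
solver.
\item The loss of the ergodic rate is caused by Haugazeau's step. The weakly
convergent method without inertia sets
$p^{k+1}=P_{H_k}(p^k)=p^k-t_k\nabla\varphi_k$. Here $t_k\ge1/(C\norm G^2)$ by
\cite[Lemma 3.7]{ACM25}, and $\ell_k\le2d_0$ by Fej\'er monotonicity. The usual
weights proportional to $t_k$ \cite{MS10,Mac18} then give
$E_N\le2C\norm G^2d_0/(N+1)$.
\item The proof of Proposition \ref{pr:growth} uses only the reduced recursion and
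\eqref{eq:g}. It therefore also applies to the one-operator method of \cite{ACM24}
with $\sigma>0$. Take $T=\partial f\times N_{\{0\}}$ on $\R^2$, and at a query
$(\widetilde r,\widetilde u)$ with $\widetilde r+\lambda<D$ return
\[
\big(-1,\ \widetilde u/\lambda+\sigma\sgn\widetilde u\big)
\in T(\widetilde r+\lambda,0).
\]
This gives the same recursion with $\delta=1$ and $a=\min\{\sigma,1/\ol\}$, and hence
the same lower bounds with $K=1$.
\end{enumerate}

\section{A variant of the lower bound with exact resolvents}\label{sec:exact}

In this section the solver is exact. By Lemma \ref{lm:red}(d), $g_k$ is then small
whenever $\widetilde u_k$ is small, so the dynamics itself must keep
$\widetilde u_k$ away from zero.

The choice $\omega=0$ is not suitable for this. Without inertia and for large $K$,
the recursion is then close to $u_{k+1}=-1/u_k$. The inertial parameters change the
numerator by bounded factors, and alternating these factors sends every other term
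to zero and the remaining terms to infinity. In Subsection \ref{sub:plane} we show
that a small rotation prevents this for all parameter sequences at once. In
Subsection \ref{sub:exact} we apply that result to Algorithm 1.

\subsection{Analysis of a controlled recursion in the plane}\label{sub:plane}

\begin{definition}\label{df:adm}
Let $M\ge2$ and $\omega>0$. A sequence $u_0,\dots,u_m$ in $\C$, with $m\ge1$, is
\emph{$(M,\omega)$-admissible} if $|u_0|\le\omega^2$, $1/M\le|u_1|\le M$, and the
following holds for $1\le k<m$. There are
\[
\alpha_k\in[0,M],\qquad \mu_k,\kappa_k\in[1/M,M],\qquad
\theta_k\in[\omega/M,M\omega]
\]
such that $g_k=\mu_k\mathrm e^{\ii\theta_k}\big(u_k+\alpha_k(u_k-u_{k-1})\big)$ is
nonzero and $|u_{k+1}-v_{k+1}|\le\omega^2$. Here $v_{k+1}$ is the projection of $u_k$
onto the half-plane $\{u\mid\inner{g_k}u\le-\kappa_k\}$.
\end{definition}

\begin{proposition}\label{pr:trap}
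For every $M\ge2$ there are $\omega\in(0,1/M]$ and $A\ge1\ge a>0$ such that every
$(M,\omega)$-admissible sequence satisfies
\[
|u_k|\le A\quad\text{and}\quad|u_k+\alpha(u_k-u_{k-1})|\ge a/2
\qquad(1\le k\le m,\ 0\le\alpha\le M).
\]
\end{proposition}

\begin{proof}
In this proof $\omega$ is small in terms of $M$, and the constants in $O(\cdot)$
depend only on $M$. Put
\[
a=\frac{\sqrt\omega}{24M^5},\qquad L=\frac{4M^2}{\sqrt\omega},\qquad
A=\frac{3M^2}a,\qquad P=(M+1)(M\omega A^2+3M^2).
\]
The number $P$ does not depend on $\omega$, so we may assume that $M<P<L<A$. We
prove by induction on $k\ge1$ that
\begin{equation}\label{eq:inv}
a\le|u_k|\le A,\qquad |u_{k-1}||u_k|\le P,\qquad
|u_k|\ge L\ \Longrightarrow\ |u_{k-1}|\le3M^2/L .
\end{equation}
This is clear for $k=1$. Assume that it holds up to $k$.

\smallskip\noindent\textbf{Step 1: extrapolation stays away from zero.}
Put $v_1=u_1$. Then $\inner{v_k}{v_k-u_{k-1}}\ge0$. For $k=1$ this holds because
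$|u_0|\le|u_1|$. For $k\ge2$ it holds because $v_k-u_{k-1}$ is a nonpositive multiple
of $g_{k-1}$ and $\inner{g_{k-1}}{v_k}<0$. Since $|u_k-v_k|\le\omega^2$ and
$A=O(\omega^{-1/2})$, we get $\inner{u_k}{u_k-u_{k-1}}\ge-O(\omega^{3/2})$. On the
other hand, $|u_k|^2\ge a^2$, and $a^2$ is of order $\omega$. Hence, for
$\alpha\in[0,M]$, the point $\widehat u=u_k+\alpha(u_k-u_{k-1})$ satisfies
\begin{equation}\label{eq:hat}
\inner{\widehat u}{u_k}\ge|u_k|^2/2,\qquad |\widehat u|\ge|u_k|/2\ge a/2 .
\end{equation}
So the proposition follows once the induction is complete. From now on $k<m$ and
$\alpha=\alpha_k$.

\smallskip\noindent\textbf{Step 2: the next point.}
We have
$|\inner{\ii\widehat u}{u_k}|=\alpha_k|\inner{\ii u_{k-1}}{u_k}|\le MP$. With
\eqref{eq:hat}, this gives
\[
\inner{g_k}{u_k}
=\mu_k\big(\cos\theta_k\inner{\widehat u}{u_k}
+\sin\theta_k\inner{\ii\widehat u}{u_k}\big)\ge-M^3P\omega>-\kappa_k .
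\]
Thus $v_{k+1}$ lies on the boundary of the half-plane. With $e_k=g_k/|g_k|$ and
$\tau_k=\inner{u_k}{\ii e_k}$, we obtain
\begin{equation}\label{eq:next}
v_{k+1}=\tau_k\,\ii e_k-\frac{\kappa_k}{|g_k|}\,e_k,\qquad
\frac1{M^2|\widehat u|}\le\frac{\kappa_k}{|g_k|}\le\frac{2M^2}{|u_k|}.
\end{equation}

Write $u_k=(x+\ii y)\widehat u/|\widehat u|$ with $x,y\in\R$. Then
$\tau_k=y\cos\theta_k-x\sin\theta_k$. Since $|y|$ is the distance from $u_k$ to the
line $\R\widehat u$,
\[
|y|\le\Big|u_k-\frac{\widehat u}{1+\alpha_k}\Big|
=\frac{\alpha_k}{1+\alpha_k}|u_{k-1}|\le\frac M{M+1}|u_{k-1}| .
\]
Using $|u_k|-|y|\le|x|\le|u_k|$ and $\omega/(2M)\le\sin\theta_k\le M\omega$, we get
\begin{equation}\label{eq:tau}
\frac\omega{2M}|u_k|-2|u_{k-1}|\ \le\ |\tau_k|\ \le\
\frac M{M+1}|u_{k-1}|+M\omega|u_k| .
\end{equation}
The lower bound and the last part of \eqref{eq:inv} show that
\begin{equation}\label{eq:miss}
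|u_k|\ge L\quad\Longrightarrow\quad
|\tau_k|\ge(2M-\tfrac32)\sqrt\omega\ge2\sqrt\omega .
\end{equation}
The same statements hold at the earlier indices $1,\dots,k-1$.

\smallskip\noindent\textbf{Step 3: upper bounds.}
By \eqref{eq:next},
\begin{equation}\label{eq:prod}
|u_k||u_{k+1}|\le|u_k|(|\tau_k|+\omega^2)+2M^2 .
\end{equation}
By \eqref{eq:tau}, the right-hand side is at most
$\frac M{M+1}P+M\omega A^2+3M^2=P$. This is the second part of \eqref{eq:inv} for
$k+1$.

If $|u_k|>1$, it follows that $|u_{k+1}|\le P<L$. If $|u_k|\le1$, then $|\tau_k|\le1$,
and \eqref{eq:prod} gives $|u_k||u_{k+1}|\le3M^2$. In both cases $|u_{k+1}|\le A$, and
the last part of \eqref{eq:inv} holds for $k+1$.

\smallskip\noindent\textbf{Step 4: the lower bound.}
Since $\omega^2\le a$, it remains to prove that $|v_{k+1}|\ge2a$. If
$|\widehat u|\le3ML$, then \eqref{eq:next} gives $|v_{k+1}|\ge1/(3M^3L)=2a$. If
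$|u_k|\ge L$, then \eqref{eq:miss} gives $|v_{k+1}|\ge|\tau_k|\ge2a$.

Suppose that $|\widehat u|>3ML$ and $|u_k|<L$. Since
$|\widehat u|\le(M+1)|u_k|+M|u_{k-1}|$, we have $|u_{k-1}|\ge L$. Therefore $k\ge2$,
\[
|\tau_{k-1}|\ge2\sqrt\omega\qquad\text{and}\qquad|u_k|\le P/L=O(\sqrt\omega).
\]
The vector $u_k-u_{k-1}$ is within $\omega^2$ of the line $\R e_{k-1}$. So
$\widehat u$ is within $O(\sqrt\omega)$ of this line, while $|\widehat u|>L$. It
follows that $\widehat u/|\widehat u|=\pm e_{k-1}+O(\omega)$, and hence that
$e_k=\pm e_{k-1}+O(\omega)$. Using \eqref{eq:next} at the index $k-1$, we conclude
that
\[
|v_{k+1}|\ge|\tau_k|\ge|\inner{u_k}{\ii e_{k-1}}|-O(\omega^{3/2})
\ge|\tau_{k-1}|-O(\omega^{3/2})\ge\sqrt\omega\ge2a .
\qedhere
\]
\end{proof}

\subsection{Iteration-complexity lower bound with exact resolvents}\label{sub:exact}

\begin{theorem}[Lower bound with exact resolvents]\label{th:exact}
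Fix $\gamma>0$, $b\ge0$ and the constants of Assumption \ref{as:par}. There are
$C>0$ and $K_0\ge1$, depending only on these, with the following property. Let
$K\ge K_0$, and let $N\ge K^2$ be an integer. Then there exist a problem
\eqref{eq:prob} with $\HH_0=\R^3$, $\HH_1=\R^2$ and $\norm G=K$, and an initial point
with $d_0>0$, such that the following holds for \emph{every} choice of parameters
satisfying Assumption \ref{as:par} and $\beta_k\le b/\sqrt{k+1}$. Algorithm 1 with
the exact solver does not stop at iterations $0,\dots,N$, and
\[
\min_{1\le k\le N}\norm{\nabla\varphi_k}_\gamma\ge\frac{K^2d_0}{C\sqrt N},
\qquad
E_N\ge\frac{Kd_0}{C\sqrt N}.
\]
Moreover, every point of $\conv\{x_2^0,\dots,x_2^N\}$ is at distance at least $d_0/C$
from the solution set of \eqref{eq:prob}.
\end{theorem}

\begin{proof}
\textbf{Step 1: choice of the constants.}
Put $\Lambda=\ol+1$ and
\[
M=\max\Big\{2,\ \oa,\ \frac4{\ul},\ \frac4{\ul^2},\ 2\ol^2,\ 2(1+b)\ol,\
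\ol+\big((1+b)\oa+b\big)\Lambda\Big\}.
\]
Let $\omega$, $a$ and $A$ be given by Proposition \ref{pr:trap}. Note that
$\ol\omega\le1/2$. From now on the constants in $O(\cdot)$ may depend on all these
numbers, but not on $K$, $N$, $k$ or the parameter sequences. We take $K_0$ so large
that $\delta\le2/K_0^2$ is as small as required below. In particular,
$\delta\le\omega^2$ and $5A^2\delta\le1$.

We use \eqref{eq:family} with this $\omega$ and with
\[
p^0=[0,\delta],\qquad D=2(\Lambda+M+4A)\frac{\sqrt N}K .
\]
Since $K^2\delta=1+O(\delta)$, formula \eqref{eq:nu} becomes
\begin{equation}\label{eq:nu2}
\nu_k=\frac{\lambda_2^k}{1-\ii\lambda_2^k\omega}+O(\delta).
\end{equation}

We prove the following by induction on $k=1,\dots,N+1$. We have
$c_0,\dots,c_{k-1}\le D/2$, the sequence $u_0,\dots,u_k$ is $(M,\omega)$-admissible,
and
\begin{equation}\label{eq:ind}
|\Delta_j|\le8A^2\delta/\ul,\qquad \ell_{j+1}^2\le\ell_j^2+5A^2\delta
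\qquad(1\le j<k).
\end{equation}

\smallskip\noindent\textbf{Step 2: the first iteration.}
We have $\widetilde p^{\,0}=p^0$, $c_0=\lambda_2^0\le D/2$ and $g_0=\nu_0\delta$.
Since $W_0$ is the whole space, \eqref{eq:cut} gives
\[
p^1=P_{H_0}(p^0)=[t,\ \delta-t\nu_0],\qquad
t=\frac{\lambda_2^0+\delta^2\operatorname{Re}\nu_0}{1+\delta|\nu_0|^2}
=\lambda_2^0+O(\delta).
\]
Hence $3\ul/4\le r_1\le\ell_1\le\Lambda$. Also,
\[
|u_1|=\frac{(\lambda_2^0)^2}{|1-\ii\lambda_2^0\omega|}+O(\delta)\in[1/M,M].
\]
This proves the claim for $k=1$.

\smallskip\noindent\textbf{Step 3: the half-space at iteration $k$.}
Assume the claim for some $k\le N$. Proposition \ref{pr:trap} gives $|u_j|\le A$ for
$j\le k$, and $|\widehat u_k|\ge a/2$. We have $r_k>0$ and
$r_k^2\ge\ell_1^2-4A^2\delta$. Together with \eqref{eq:ind}, this gives
\begin{equation}\label{eq:r}
\ul/2\le r_k\le\ell_k\le\sqrt{\Lambda^2+5A^2\delta k}\le\Lambda\sqrt{k+1},
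\qquad|\eta_k|\le4A\delta/\ul .
\end{equation}
In particular, $\beta_kr_k\le b\Lambda$. Moreover,
$-O(\delta)\le\Delta_{k-1}\le\Lambda$, including when $k=1$. So \eqref{eq:kappa} gives
\[
\kappa_k\coloneqq c_k-r_k\in[1/M,M].
\]
Since $5\delta k\le10N/K^2$ and $N\ge K^2$, we get $c_k\le\ell_k+M\le D/2$. Thus Lemma
\ref{lm:red} applies at iteration $k$.

From $\widetilde u_k=(1+\beta_k)\widehat u_k-\beta_k\delta$ and \eqref{eq:nu2},
\[
\frac{g_k}{\widehat u_k}
=\frac{(1+\beta_k)\lambda_2^k}{1-\ii\lambda_2^k\omega}+O(\delta).
\]
The fraction on the right has modulus in $[2/M,M/2]$. Its argument is
$\arctan(\lambda_2^k\omega)$, which lies in $[2\omega/M,M\omega/2]$. Hence
$g_k=\mu_k\mathrm e^{\ii\theta_k}\widehat u_k$, with $\mu_k$ and $\theta_k$ as in
Definition \ref{df:adm}. In particular,
\begin{equation}\label{eq:gexact}
\frac a{2M}\le|g_k|\le3M^2A .
\end{equation}

\smallskip\noindent\textbf{Step 4: the projection.}
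By \eqref{eq:cut}, \eqref{eq:r} and \eqref{eq:gexact},
\[
\dist(p^0,H_k)\le\sqrt\delta\Big(\frac{c_k}{|g_k|}+\delta\Big)
=O(\sqrt\delta)\,\ell_k<\ell_k .
\]
Since $\ell_{k+1}\ge\ell_k$, this excludes \eqref{eq:free}. So \eqref{eq:tangent}
holds, trivially so if the step is null. Thus $p^{k+1}$ is the point of $H_k$ nearest
to $p^0$ among the points $[r_k-\inner{\eta_k}s,\,u_k+s]$, $s\in\C$. In other words,
$s_k$ minimizes $\inner s{Qs}$ subject to
\[
\kappa_k+\inner{g_k}{u_k}+\inner{g_k+\eta_k}s\le0,
\qquad\text{where}\quad Qs=s+\delta^{-1}\inner{\eta_k}s\,\eta_k .
\]
The solution is
\[
s_k=-\max\{0,\kappa_k+\inner{g_k}{u_k}\}\,
\frac{Q^{-1}(g_k+\eta_k)}{\inner{g_k+\eta_k}{Q^{-1}(g_k+\eta_k)}} .
\]
By \eqref{eq:r}, $\eta_k=O(\delta)$ and $Q=I+O(\delta)$. In view of
\eqref{eq:gexact}, it follows that
\[
u_{k+1}=u_k-\frac{\max\{0,\kappa_k+\inner{g_k}{u_k}\}}{|g_k|^2}\,g_k+O(\delta)
=v_{k+1}+O(\delta).
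\]
The error is at most $\omega^2$ for large $K_0$, so $u_0,\dots,u_{k+1}$ is admissible.
Proposition \ref{pr:trap} now gives $|s_k|\le2A$. By \eqref{eq:pyth} and \eqref{eq:r},
\[
|\Delta_k|\le8A^2\delta/\ul,\qquad
\ell_{k+1}^2-\ell_k^2\le4A^2\delta+O(\delta^2)\le5A^2\delta .
\]
This completes the induction.

\smallskip\noindent\textbf{Step 5: the residuals.}
We have shown that $c_k\le D/2$ for all $k\le N$. Lemma \ref{lm:red}(a) gives
$E_N\ge1$. By \eqref{eq:cut} and \eqref{eq:gexact}, we also have
$\norm{\nabla\varphi_k}\ge|g_k|/\sqrt\delta\ge aK/(3M)$ for $1\le k\le N$. Since
$d_0\le2D$, the three assertions follow as in the proof of Theorem \ref{th:inexact}.
\end{proof}

\noindent We add some remarks on Theorem \ref{th:exact}.
\begin{enumerate}[label=(\roman*)]
\item If $(\beta_k)$ is nonincreasing and $\sum_k\beta_k^2\le S$, then
$\beta_k\le\sqrt{S/(k+1)}$. The theorem therefore covers all such sequences, including
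$\beta_k\equiv0$. No regularity is required of $\alpha_k$ or of the stepsizes.
\item The initial residual is excluded from the first inequality because it is smaller
than the others in this example. It still satisfies
$\norm{\nabla\varphi_0}_\gamma\ge E_N$, so it does not affect the exponent of $N$.
\item The forward-backward-forward variant \cite[Algorithm 3]{ACM25} reduces to
Algorithm 1 with the exact solver and constant stepsizes when its single-valued
operators are zero. So the theorem applies to that variant too.
\item Both theorems extend to any number $n\ge2$ of operators in \cite{ACM25}. It is
enough to append terms with $T_j=0$, $G_j=0$ and zero initial multiplier, and to solve
their subproblems exactly.
\end{enumerate}

\section{Conclusions}\label{sec:conc}

For every positive error tolerance and fixed parameter bounds, the two-operator
complexity bound of \cite{ACM25} has the right dependence on the number of iterations
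and on $\norm G\ge1$, in the range $N\ge\norm G^2$. One example defeats all admissible
parameter sequences, and no averaging of the iterations improves the exponent $1/2$.
These are worst-case statements, and they do not exclude gains from inertia on
particular problems.

With exact resolvents our result is less complete. It requires
$\beta_k=O(1/\sqrt k)$, and it requires $\norm G$ to be large in terms of $\gamma$ and the
parameter bounds. We do not know whether it holds for all square-summable $(\beta_k)$, or
when $\gamma$ and the stepsize range are adapted to $\norm G$. We have also not determined
the sharp dependence on $\sigma$, on the parameter bounds or on the number of operators.

\appendix
\section{Auxiliary results}\label{app}

\begin{proof}[Proof of Lemma \ref{lm:haug}]
(a) By the definition of $W_k$, we have $p^k=P_{W_k}(p^0)$. Since $p^{k+1}\in W_k$, this
gives $\ell_k\le\ell_{k+1}$. The variational characterization of the projection gives
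$H_k\cap W_k\subseteq W_{k+1}$. As $W_0$ is the whole space, the inclusion follows by
induction.

(b) This is the optimality condition for the projection onto a polyhedron.

(c) If $p^k\in H_k$, then $p^k=P_{W_k}(p^0)$ is also the projection of $p^0$ onto
$H_k\cap W_k$. Suppose that $p^k\notin H_k$. By convexity, a constraint that holds
strictly at $p^{k+1}$ can be removed without changing the projection. Removing $H_k$
would give $p^{k+1}=p^k$, which is impossible. Hence $\varphi_k(p^{k+1})=0$. If
\eqref{eq:tangent} fails, then $W_k$ can be removed, and this gives \eqref{eq:free}.
\end{proof}

\end{document}
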